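# A SQUARE-ROOT LIMIT ON THE HARDNESS OF A SEARCH FOR PATTERNS OF PRESCRIBED SIZE

Claude

*Autonomous unpublished manuscript*

The problem considered is whether a binary matrix with $n$ columns and $m$ rows has a JSM-hypothesis (closed itemset, maximal biclique) with exactly $k$ attributes. Kuznetsov proved it NP-complete by a reduction with quadratic padding. It is shown to be solvable in time $(n+m)^{O(\sqrt n\log^{15}n)}$, and in time $(n+m)^{O(d\log^{15}d)}$ if each row has at most $d\ge2$ zeros. In particular, it is polynomial for every fixed $d$. If 3-SAT on formulas of size $s$ has no $2^{O(s^{1-\varepsilon})}$ algorithm for any $\varepsilon>0$, then no polynomial reduction from it can use only $O(s^{2-\varepsilon})$ columns or $O(s^{1-\varepsilon})$ zeros per row. Under the same assumption, $\sqrt n$ and $d$ in the running times cannot be replaced by smaller powers. The main tool is an exchange lemma for overlapping sets.

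In the JSM-method, in formal concept analysis and in itemset mining, a pattern is the set of attributes shared by several objects. There can be exponentially many patterns, so one asks for those of a suitable size. Kuznetsov [1] showed that prescribing the size exactly gives an NP-complete problem, although the largest and smallest sizes are easy to find. We determine how far this hardness result can be strengthened.

Let $U$ be a set of $n$ attributes and $\Omega=\{X_1,\ldots,X_m\}$ a family of its subsets, called objects. Put $N=n+m$. A *hypothesis* is a set $H\subseteq U$ that is an intersection of two or more objects, together with the list of all objects containing it. As in [1], $h=|H|$, and $l$ is the length of the list.

We regard the objects as rows of a binary matrix and call $Y_i=U\setminus X_i$ the *zero-set* of row $i$. Let $d$ be an upper bound on the sizes of the zero-sets. The sets $H$ are the complements of the unions of two or more zero-sets.

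Example: for $U=\{A,B,C,D,E,F\}$ and $\Omega=\{CDEF,\ ADEF,\ ABCF\}$, the zero-sets are $AB$, $BC$, $DE$. The hypotheses have $H=DEF,\ CF,\ AF,\ F$.

We retain the name that the problem has in [1].

**Problem 3.** Given $U$, $\Omega$ and $k$, decide whether a specified functional ($h$, $l$ or $h+l$) takes the value $k$ on some hypothesis.

All three versions are NP-complete [1, Theorems 2 and 3]; see also [2]. For $h$, the reduction starts from three-dimensional matching with $M$ triples on $3q$ points and gives each triple $3q+1$ columns of its own. The matrix has $M(3q+1)+3q$ columns and $3q+4$ zeros per row. In contrast, the proof in [1] that counting hypotheses is #P-complete uses at most three zeros per row. One might therefore expect a more careful reduction to remove the padding. We know of no earlier algorithm for $h$ with running time $2^{O(n^{1-\varepsilon})}$, even for $m=O(n)$, and none that is polynomial for every fixed $d$.

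We give an algorithm with both properties when $m$ is polynomial in $n$ (Theorem 3), and reductions that match it up to logarithmic factors in the exponent (Theorem 4). For $h+l$, the padding can be removed completely (Theorem 5).

All the theorems are unconditional. To read them as lower bounds we use the *satisfiability hypothesis* of Stearns and Hunt [3]: for no $\varepsilon>0$ is 3-SAT solvable in time $2^{O(s^{1-\varepsilon})}$, where $s$ is the total number of variables and clauses. We avoid the stronger exponential time hypothesis because the recent preprint [4] announces a $2^{O(s\log\log s/\sqrt{\log s})}$ algorithm for exact cover with $s$ sets. That bound is compatible with our assumption.

The closest earlier work concerns disjoint zero-sets, for which Problem 3 is Subset Sum with items at most $d$. There a solution, if one exists, can be chosen to differ from an initial segment of the items in $O(d)$ places [5, 6]. The reason is that two long lists of small positive integers have nonempty sublists with equal sums. The pigeonhole proof of this fact needs additivity, which fails for unions of overlapping sets. We first prove a substitute for it.

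Several ingredients of the proof have precedents. Enlarging a set of subset sums until it is almost invariant under shifts goes back to Erdős and Heilbronn [7] and Olson [8]. Discarding a few items to stabilize a common divisor is familiar from dense Subset Sum [9]. Long progressions are used for exchanges in [10]. A coarse walk combined with a fine correction is used for sizes of induced subgraphs in [11].

For $d\ge2$, let $L$ be the least even integer, not less than $1000$, such that
$$2^{L/2}\ge4td,\qquad\text{where } t=dL^{14}.$$
Then $L=O(\log d)$. No attempt is made to optimize constants or powers of $L$. Families are indexed, so their members may coincide as sets.

**Lemma 1.** Let $V$ be the disjoint union of two families $A$ and $R$, each consisting of $t$ sets of size at most $d$. Suppose that:

1. every element belongs to at most $L$ members of $V$;
2. every member of $R$ has an element in no other member of $R$;
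3. every member of $A$ has an element outside $\bigcup R$.

Then some subfamily $J\subseteq V$ containing a member of $A$ satisfies $|\bigcup J|=|\bigcup R|$.

**Proof.** Initially the members of $R$ are *present* and those of $A$ are *absent*. To *flip* a member is to change its state. For $S\subseteq V$ put
$$F(S)=\Big|\bigcup(R\mathbin{\triangle}S)\Big|-\Big|\bigcup R\Big|.$$
By condition 2, it suffices to find a nonempty $S$ with $F(S)=0$.

One flip changes $F$ by at most $d$. Also, $F$ is a sum of integer-valued functions, one for each element, each depending on at most $L$ members. By Möbius inversion, $F(S)$ is an integer combination of the values $F(S')$ with $S'\subseteq S$ and $|S'|\le L$.

We will isolate groups of members whose flips act additively. Their subset sums will contain all multiples of a certain number $\gamma$ in an interval of length $d$. The other members will then bring $-F$ to one of these multiples.

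*Step 1: a stable subfamily.* Call the elements of $\bigcup R$ *inner* and the others *outer*. Let $V'\subseteq V$. An element is *live* for $V'$ if it lies in a member of $V'$ and in no member of $R\setminus V'$. Flips within $V'$ affect only live elements. The *neighborhood* of $v$ in $V'$ consists of $v$ and its *neighbors*, the other members of $V'$ that share a live element with it.

Let $\Delta(V')$ be the largest size of a neighborhood. Let $W_{\rm in}(V')$ and $W_{\rm out}(V')$ be the numbers of live inner and live outer elements. Let $\gamma(V')$ be the greatest common divisor of the values $F(S)$, $S\subseteq V'$. If $|V\setminus V'|\le t/2$, conditions 1–3 give
$$1\le\Delta(V')\le dL,\qquad 1\le\gamma(V')\le d,\qquad \frac{t}{2L}\le W_{\rm in}(V'),\,W_{\rm out}(V')\le td.$$
When members are deleted, $\gamma$ is replaced by a multiple of itself, and the other three parameters do not increase.

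Put $\lambda=t/L^2=dL^{12}$. Starting from $V$, repeatedly delete at most $\lambda$ members whenever this changes $\gamma$ or at least halves another parameter. Each deletion at least doubles $\gamma/(\Delta W_{\rm in}W_{\rm out})$. Within the above bounds, this ratio varies by a factor of at most $(td)^4\le2^{2L}$. Since $(2L+1)\lambda\le t/2$, the process stops after at most $2L$ deletions.

We obtain a family $V_0$ with parameters $\Delta,W_{\rm in},W_{\rm out},\gamma$. Whenever $V'\subseteq V_0$ and $|V_0\setminus V'|\le\lambda$, we have
$$\gamma(V')=\gamma,\quad \Delta(V')>\frac\Delta2,\quad W_{\rm in}(V')>\frac{W_{\rm in}}2,\quad W_{\rm out}(V')>\frac{W_{\rm out}}2.\tag{1}$$
Members outside $V_0$ will never be flipped. Define
$$W=\min(W_{\rm in},W_{\rm out}),\quad \mu=\frac W{L^3},\quad a=\min\Big(d,\Big\lceil\frac{L^4W}t\Big\rceil\Big),\quad K=\min\Big(a,\Big\lceil\frac{L^3d}\Delta\Big\rceil\Big).$$
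Since $L^4W/t\ge1$, we have $ad\le2W/L^{10}$. Hence
$$L^6ad\le\mu/4,\qquad K\Delta\le2L^3d.\tag{2}$$
We will also use the following fact:
$$\text{given at most }2W\text{ elements, at most }\lambda/2\text{ members contain more than }a\text{ of them.}\tag{3}$$
This is trivial if $a=d$. Otherwise, the number of such members is at most $2WL/a\le2t/L^3$.

*Step 2: switches and rounds.* At first all members of $V_0$ are *free*. In the course of the construction, some will be *fixed*, flipped or unflipped, and some will be placed in disjoint groups $S_i$ called *switches*. Let $\Phi$ be the current set of fixed flipped members. Each switch has a *value* $x_i$, and we maintain the identity
$$F\Big(\Phi\cup Z\cup\bigcup_{i\in I}S_i\Big)=F(\Phi\cup Z)+\sum_{i\in I}x_i\tag{4}$$
for every set $Z$ of free members and every set $I$ of switches.

Fixing a free member preserves (4). So does declaring a group of free members a switch, provided that flipping it changes $F(\Phi\cup Z)$ by the same amount for all sets $Z$ of the other free members. Switches are left unflipped until Step 8.

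Switches are created in *rounds*. A round starts with $\Sigma=\{0\}$ and receives successive offers. An offer consists of a threshold $\eta\in(0,1]$ and a *menu* of integers $x$, for each of which we are able to create a switch of value $x$ or $-x$. If some entry satisfies
$$|(\Sigma+x)\setminus\Sigma|>\eta|\Sigma|,$$
we create that switch and update $\Sigma$ to the set of subset sums of the values created in this round. The sign of $x$ does not affect the growth of $\Sigma$. If no entry satisfies the inequality, the round ends.

We always have $|\Sigma|\le2td+1\le2^L$. Since $1+\eta\ge2^\eta$, the thresholds of the accepted offers in one round sum to at most $L$. We perform two rounds of each of three kinds.

*Step 3: rounds of the first kind.* The menu consists of all values $F(S)$, where $S$ is a set of at most $L$ free members. The threshold is $1/(LK)$. To make $S$ a switch, fix unflipped all free members outside $S$ that have a neighbor in $S$, with neighbors taken in $V_0$.

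Each round creates at most $L^2K$ switches. The two rounds use up at most $2L^2K\cdot L\Delta\le4L^6d$ members. By (1) and the remark on Möbius inversion, the last menu of each round has greatest common divisor $\gamma$. Its entries have absolute value at most $Ld$. Let $V_1$ be the family still free.

*Step 4: rounds of the second kind.* Put $p=\lceil a/K\rceil-1$. The threshold is again $1/(LK)$, and every menu will have the form
$$c_0>c_1>\cdots>c_p,\qquad 0\le c_i\le d,\qquad c_{i-1}-c_i\le K.\tag{5}$$
If $K=a$, offer the menu $\{0\}$, which ends the round at once. Otherwise $K\ge L^3d/\Delta$, and so $1\le p<\Delta/L^3$. In the rest of this step, neighborhoods and live elements refer to $V_1$.

More than $\lambda/2$ members have neighborhoods larger than $\Delta/2$, since otherwise their deletion would contradict (1). Choose $M=8L^2K$ *centers* among them, independently and uniformly. For each member $v$ and each of its neighbors $u$, select in advance a common live element $e(v,u)$. Call a neighbor $u$ of a center $v$ *spoiled* if $e(v,u)$ lies in a member of the neighborhood of one of the other $M-1$ centers.

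Given $v$ and $u$, this has probability at most $LM\Delta/(\lambda/2)\le1/4$. Call a center *good* if at most half of its neighbors are spoiled. By Markov's inequality, some choice of centers has at least $M/2$ good ones. Fix such a choice.

A good center $v$ has at least $\Delta/5$ unspoiled neighbors. At most $dL/K\le\Delta/L^2$ members share more than $K$ elements with it. Thus more than $Lp$ unspoiled neighbors share at most $K$ elements with $v$. From these choose $u_p,u_{p-1},\ldots,u_1$, in this order, so that
$$e(v,u_i)\notin u_j\quad\text{for } j<i.$$
This is possible because each choice excludes at most $L$ members.

Let $C_v$ consist of the members of $V_1\setminus\{v\}$ containing some $e(v,u_i)$. Then $|C_v|\le Lp$. The family $C_v\cup\{v\}$ lies in the neighborhood of $v$ and is disjoint from the neighborhoods of all other centers. Fix unflipped all members of the centers' neighborhoods, except the good centers and their families $C_v$.

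For $0\le i\le p$, consider the state of $C_v$ in which exactly $u_1,\ldots,u_i$ are present. Let $c_i$ be the number of elements of $v$ covered by no other present member. The element $e(v,u_i)$ is counted in $c_{i-1}$ and not in $c_i$. Since $|u_i\cap v|\le K$, these numbers satisfy (5). Fixing $C_v$ in state $i$ makes $\{v\}$ a switch of value $\pm c_i$, whatever is done at the other centers.

Offer the menus of the good centers one after another. The two rounds need at most $2(L^2K+1)\le M/2$ offers. Afterwards, fix unflipped whatever is still free in the centers' neighborhoods.

Let $V_2$ be the family now free. Then $|V_0\setminus V_2|\le4L^6d+M\Delta\le\lambda/2$. At most $MLp\le8L^3a$ members have been fixed flipped. By (2), they contain at most $\mu/4$ elements in all.

*Step 5: keeping only one side free.* Call an element *open* if it is covered by no present member that is not free. We fix further members so that the remaining free family $P$ lies within $A$ or within $R$ and has these properties:

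(i) each member of $P$ has at most $a$ open elements;

(ii) $F\le-\mu$ when all members of $P$ are absent, and $F\ge\mu$ when all are present.

Suppose first that $W=W_{\rm out}$. At present $|F|\le\mu/4$. By (1), making all free members of $R$ absent would give $F\le-W/2+\mu/4<-\mu$. Make them absent one at a time until $F\le-\mu$ for the first time, and fix all of them as they then stand.

Now $F\ge-2\mu$, so at most $3\mu\le W$ inner elements are uncovered. The free members contain at most $W$ outer elements. By (3), we obtain (i) after fixing unflipped at most $\lambda/2$ members of $A$. By (1), applied to $V_2$ without these members, the remaining family $P$ covers more than $W/2$ outer elements. Making all of $P$ present gives $F\ge-2\mu+W/2-\mu/4\ge\mu$. This proves (ii).

Suppose instead that $W=W_{\rm in}$. Let $E$ be the set of the $W$ inner elements live for $V_0$. Fix unflipped the free members of $R$ having more than $a$ elements in $E$, and let $P$ consist of the other free members of $R$. This ensures (i). By (3) and (1), more than $W/2$ elements of $E$ lie in no member of $R\setminus P$. By (1), the free members of $A$ cover more than $W/2$ outer elements.

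Disregard those $v\in A$ having fewer than $|v\cap E|/(4L)$ outer elements. Together they contain at most $W/4$ outer elements. From the other free members of $A$, choose a minimal family $G$ covering at least $2\mu$ outer elements. It covers at most $3\mu$ outer elements, and therefore at most $4L\cdot L\cdot3\mu=12W/L$ elements of $E$. Consequently,
$$F(G)\ge2\mu,\qquad F(G\cup P)\le3\mu-W/2+12W/L\le-2\mu.$$
Fix $G$ flipped and the other free members of $A$ unflipped. The flips of Step 4 alter the two displayed values by at most $\mu/4$, so (ii) holds.

In either case, one of the two states in (ii) has no free member flipped. Thus $F(\Phi)\ne0$, and $\Phi$ is nonempty.

*Step 6: rounds of the third kind.* Take a free member $v$ with an open element. For each state of the other free members, count the open elements of $v$ that they leave uncovered. The menu $B\subseteq\{1,\ldots,a\}$ is the set of positive counts that occur. The threshold is $|B|/(L^3d)$. To make $\{v\}$ a switch, fix in the appropriate state all free members sharing an open element with it.

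This uses up at most $L|B|$ members. Indeed, start with all other free members present. While they cover some open element of $v$, make absent those containing that element, of which there are at most $L-1$. Each such operation raises the count to a new entry of $B$. At the end, every member sharing an open element with $v$ has been made absent.

The two rounds therefore create at most $2L^4d$ switches and use up at most $2L^5d$ members. By (i), each of these members affects $F$ by at most $a$. By (ii) and (2), throughout both rounds
$$F\le-\mu/2\ \text{ with all free members absent},\qquad F\ge\mu/2\ \text{ with all present}.\tag{6}$$
In particular, a free member with an open element is always available.

The absolute values of the switches from all six rounds sum to at most
$$2L^3Kd+2L^2Kd+2L^4da\le\mu/4.\tag{7}$$
All menu entries are multiples of $\gamma$, since they are differences of values of $F$ on subfamilies of $V_0$.

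*Step 7: near invariance under shifts.* Take one round of each kind, with final sets $\Sigma_1,\Sigma_2,\Sigma_3$. Let $\xi$ be the sum of independent uniform elements of these sets. Write $\|x\|$ for the total variation distance between $\xi$ and $\xi+x$. Then
$$\|-x\|=\|x\|,\qquad \|x+y\|\le\|x\|+\|y\|,\qquad \|x\|\le\frac{|(\Sigma_i+x)\setminus\Sigma_i|}{|\Sigma_i|}.$$
So if $x$ is in the last menu of one of the three rounds, $\|x\|$ is at most the threshold of that offer. We claim that
$$\|j\|\le7/L\quad\text{whenever }\gamma\mid j\text{ and }|j|\le4d.\tag{8}$$

We use a standard observation. If a nonempty set $D$ generates a finite abelian group $\Gamma$, then every element is a sum of at most $3|\Gamma|/|D|$ elements of $\pm D$. This holds because every third vertex of a shortest path in the Cayley graph gives a translate of $D$, and these translates are disjoint.

Let $B$ be the last menu of the third round. Put $q=\gcd B$ and $b=\max B$. Then $\gamma\mid q$ and $q|B|\le b\le a$.

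Consider the entries of the last menu of the first round, together with the differences $c_0-c_i$ from the last menu of the second. These numbers generate $\gamma\mathbb Z/q\mathbb Z$. They represent at least $q/K$ residues, since by (5) the first $\lceil q/K\rceil\le p+1$ differences are distinct numbers in $[0,q)$. Each has absolute value at most $Ld$ and satisfies $\|\cdot\|\le2/(LK)$. By the observation, $j$ is congruent modulo $q$ to a signed sum $y$ of at most $3\min(K,q)$ of them. Thus
$$\|y\|\le6/L,\qquad |j-y|\le4qLd.$$

Next, $B$ represents $|B|$ distinct residues generating $q\mathbb Z/b\mathbb Z$. Hence $j-y$ is congruent modulo $b$ to a signed sum of at most $3d/|B|$ entries of $B$. The difference is a signed sum of at most $4qLd/b+3d/|B|$ copies of $b$. Altogether, $j-y$ is a signed sum of at most $(4L+6)d/|B|$ entries of $B$. Therefore $\|j-y\|\le(4L+6)/L^3\le1/L$, which proves (8).

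*Step 8: the exchange.* Put $\sigma=\lceil d/\gamma\rceil$, so that $d\le\sigma\gamma\le2d$, and let $\Lambda=\Sigma_1+\Sigma_2+\Sigma_3$. For $0\le i\le2\sigma$, (8) shows that $\xi+i\gamma\notin\Lambda$ has probability at most $7/L$. Hence some $z\in\Lambda$ satisfies $z+i\gamma\in\Lambda$ for all but at most $21\sigma/L$ of these $i$. The other three rounds give $\Lambda'$ and $z'$ with the same property.

An integer $w\in[\sigma,2\sigma]$ has more than $\sigma$ representations $w=i+i'$ with $0\le i,i'\le2\sigma$. At most $42\sigma/L$ of them involve an exception. Thus $z+z'+w\gamma\in\Lambda+\Lambda'$. It follows that the subset sums of the switch values contain every multiple of $\gamma$ in a closed interval of length at least $d$. By (7), this interval lies in $[-\mu/4,\mu/4]$.

Start with all free members absent and make them present one at a time. By (6), $F$ passes from at most $-\mu/2$ to at least $\mu/2$. Its values are multiples of $\gamma$, and its steps are at most $d$. At some moment, therefore, $-F$ is a subset sum of the switch values. By (4), flipping those switches gives $F=0$. The set of flipped members contains $\Phi$ and so is nonempty. ∎

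We now show that every attainable size is attained by a union with a short description. A *union* means the union of any subfamily, possibly empty. For $0\le j\le m$ and a set $T$, let $Y(j,T)$ be the union of those sets among $Y_1,\ldots,Y_j$ that are disjoint from $T$.

We will use the theorem of Lovász [12]: if a finite set has a fractional cover of total weight $w$ by sets of size at most $D$, then at most $(1+\ln D)w$ of these sets cover it.

**Theorem 2.** Let $Y_1,\ldots,Y_m$ have at most $d\ge2$ elements each, and let $t=O(d\log^{14}d)$ be as above. If some union has size $\kappa$, then so does a union of the form
$$Y(j,T)\cup\bigcup_{i\in I}Y_i,\tag{9}$$
where $|I|\le2t$, $|T|\le t(1+\ln m)$, and $T$ is covered by at most $t(1+\ln d)$ of the sets $Y_i$.

On the other hand, for each $d\ge2$ there are $2d-2$ sets of size at most $d$ and an attainable size for which every description (9) has $|T|+|I|\ge d-1$.

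**Proof.** Associate with a union $Y$ the binary vector whose $i$-th coordinate is $1$ if $Y_i\subseteq Y$. Among unions of size $\kappa$, choose $Y$ with the lexicographically greatest vector.

Let $Z_j$ be the union of the sets $Y_i\subseteq Y$ with $i\le j$. Let $g_j$ be the least number of sets $Y_i\subseteq Y$ that cover $Y\setminus Z_j$. If $g_0\le2t$, take $j=0$ and $T=\varnothing$. Otherwise some $j$ has $g_j=2t$, since $g_m=0$ and $g_j\le g_{j+1}+1$. Fix this $j$ and a corresponding cover $I$. Consider the family
$$\mathcal A=\{Y_i\setminus Z_j:\ i\le j,\ Y_i\not\subseteq Y\}.$$
Let $\tau$ be the minimum weight of a fractional transversal of $\mathcal A$. By duality, it is also the maximum weight of a fractional matching.

Suppose that $\tau\le t$, and let $E$ be the support of an optimal fractional transversal. By Lovász's theorem, some $T\subseteq E$ with $|T|\le t(1+\ln m)$ meets every member of $\mathcal A$. By complementary slackness, an optimal fractional matching is a fractional cover of $E$. A second application of the theorem covers $E$ by at most $t(1+\ln d)$ sets. Since $T$ is disjoint from $Z_j$, we have $Y(j,T)=Z_j$. Thus $Y$ has the form (9).

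Suppose that $\tau>t$. Draw $t$ members of $\mathcal A$ independently, with probabilities proportional to an optimal fractional matching. An element $e$ lies in a given draw with probability $p_e\le1/t$, and $\sum_ep_e\le d$. Put $f=L/2+1$. The probability that some element lies in $f$ or more draws is at most
$$\sum_e\frac{(tp_e)^f}{f!}\le\frac{td}{f!}<1.$$
Fix an outcome in which every element lies in at most $L/2$ draws.

Next choose uniformly $t$ of the $2t$ sets indexed by $I$. For an element in more than $L/2$ of the $2t$ sets, the probability that all sets containing it are chosen is at most $2^{-L/2}$. There are at most $2td$ elements. Hence we can make the choice so that every such element lies in an unchosen set.

Let $Z$ be the union of $Z_j$ and the unchosen sets. Delete the elements of $Z$ from the chosen sets to obtain $R$, and from the drawn sets to obtain $A$. Then $\bigcup R=Y\setminus Z$, and Lemma 1 applies. Condition 1 holds by construction, condition 2 by the minimality of $I$, and condition 3 because no drawn set is contained in $Y$.

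For the resulting family $J$, the set $Z\cup\bigcup J$ is a union of size $\kappa$. It contains $Z_j$, and it contains some $Y_i\not\subseteq Y$ with $i\le j$. Its vector is lexicographically greater than that of $Y$, a contradiction.

For the last assertion, take $d-1$ sets of size $d$ followed by $d-1$ sets of size $d-1$, all disjoint. Reduction modulo $d-1$ shows that the only union of size $(d-1)^2$ consists of all the smaller sets. If $j\ge d-1$, then $T$ must meet each larger set. Otherwise, $I$ must contain each smaller set. ∎

**Theorem 3.** Problem 3 for the functional $h$, with $0\le k\le n$, is solvable deterministically in polynomial space and time
$$N^{O(r\log^{15}r)},\qquad r=\max\big(2,\ \min(d,\lceil\sqrt{n-k}\,\rceil)\big).$$
In particular, it is solvable in time $N^{O(\sqrt n\log^{15}n)}$ for all data with $n\ge2$, and in polynomial time for every fixed $d$.

**Proof.** We need a union of size $n-k$ that involves at least two zero-sets. Try every pair of zero-sets, delete their elements, and decrease the target accordingly. It remains to decide whether there is a union of a given size $\kappa\le n-k$.

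Suppose first that all sets have at most $r$ elements, and apply Theorem 2 with $r$ in place of $d$. Enumerate $j$, $I$ and the sets covering $T$, in $N^{O(t\log r)}$ ways. Given these, the number of choices for $T$ is at most
$$\big(1+tr(1+\ln r)\big)^{t(1+\ln m)}=N^{O(t\log r)}.$$
Compute the size of each union (9). Since $t\log r=O(r\log^{15}r)$, this takes the stated time.

If some set has more than $r$ elements, then $\kappa\le r^2$. Let $Y$ be a union of size $\kappa$. Successively select sets contained in $Y$ that contribute more than $r$ new elements, for as long as possible. At most $r$ sets are selected. After their elements are deleted, every set contained in $Y$ has at most $r$ elements left.

We therefore try every choice of at most $r$ sets, delete their elements, and decrease the target. We discard the sets that still have more than $r$ elements and apply the preceding procedure. This costs a further factor $N^{O(r)}$. Every candidate examined corresponds to a union of the original sets, so the answer is correct. ∎

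**Corollary.** Problem 3 for the functional $l$ is solvable in time $N^{O(\sqrt m\log^{15}m)}$, and in polynomial time if the number of zeros in each column is bounded.

Indeed, the object lists of hypotheses are the complements, of size at least two, of unions of the zero-sets of columns.

We turn to reductions. They retain the idea of [1] that a large block of identical columns forces a choice, but share one block among many rows. The grouping of variables and clauses is a standard device; see, e.g., [13].

**Theorem 4.**

1. A 3-CNF formula of size $s$ can be transformed in polynomial time into an equivalent instance of Problem 3 for $h$ with $n,m=O(s^2/\log^2s)$ and $d=O(s/\log s)$.
2. Problem 3 for $h$ is W[1]-hard with parameter $d$.

**Proof.** Let $\mathcal E_1,\ldots,\mathcal E_g$, $g\ge2$, be families of subsets of a set $Z$. Form $U$ by adding to $Z$ disjoint blocks $Q_1,\ldots,Q_g$ of size $k+1$. As zero-sets take the singletons of $Z$ and all sets $Q_i\cup E$ with $E\in\mathcal E_i$.

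A hypothesis contains each block entirely or not at all, so one with $h=k$ contains no block. Consequently, such a hypothesis exists if and only if some $k$-element set $H\subseteq Z$ is disjoint from at least one member of every $\mathcal E_i$. For the converse direction, the singletons serve to remove the rest of $Z$.

For assertion 1, put $b=\lceil(\log_2s)/4\rceil$ and $k=\lceil s/b\rceil$. Divide the variables into $k$ groups of size at most $b$, and do the same with the clauses. Empty groups are allowed. Let $Z$ be the disjoint union of $Z_1,\ldots,Z_k$, where $Z_i$ is the set of assignments to the $i$-th group of variables.

For each $i$, introduce the family $\{Z_i\setminus\{z\}:z\in Z_i\}$. These families force a $k$-element set $H$ to contain exactly one element of each $Z_i$. Thus $H$ encodes an assignment to all variables.

For each group of clauses, introduce a family with one member $E_\beta$ for each assignment $\beta$ to its variables that satisfies the group. The set $E_\beta$ consists of the elements of $Z$ inconsistent with $\beta$. The encoded assignment satisfies the group exactly when $H$ avoids some $E_\beta$. This proves the equivalence.

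There are $2k$ families. Each has at most $8^b=O(s^{3/4})=O(k)$ members, and each member has at most $3b2^b=O(k)$ elements. Also $|Z|\le k2^b$. Hence $n,m=O(k^2)$ and $d=O(k)$.

For assertion 2, let $Z$ be the vertex set of a graph with at least two edges. Introduce the family $\{\{u\},\{v\}\}$ for each edge $uv$. The admissible sets $H$ are the independent sets of size $k$, and $d=k+2$. Finding an independent set of size $k$ is W[1]-hard [14]. ∎

**Corollary.** Assume the satisfiability hypothesis, and let $0<\varepsilon<1/2$.

1. No polynomial-time reduction from 3-SAT to Problem 3 for $h$ has $n=O(s^{2-\varepsilon})$ or $d=O(s^{1-\varepsilon})$.
2. Problem 3 for $h$ cannot be solved in time $N^{O(n^{1/2-\varepsilon})}$ or in time $N^{O(d^{1-\varepsilon})}$.

For assertion 1, compose the supposed reduction with Theorem 3. For assertion 2, compose Theorem 4 with the supposed algorithm. In each case $\log N=O(\log s)$, and 3-SAT would be solved in time $2^{O(s^{1-\varepsilon/3})}$.

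The functionals $h$ and $h+l$ are treated by nearly the same reduction in [1]. They nevertheless behave differently, as the familiar pendant-edge reduction from independent sets to induced matchings shows.

**Theorem 5.** Problem 3 for $h+l$ is NP-complete with two zeros per row, by a reduction from 3-SAT with $N=O(s)$.

**Proof.** Membership in NP is clear. The standard reduction [15] turns a formula into a graph $G$ with $O(s)$ vertices and edges and a number $j\ge2$. The formula is satisfiable exactly when $G$ has an independent set of size $j$. Attach a new leaf to each vertex of $G$. Take the vertices of the enlarged graph as attributes and its edges as zero-sets.

Hypotheses correspond to vertex sets $Y$ that induce at least two edges and no isolated vertex. If $e(Y)$ is the number of induced edges, then $h+l=n-|Y|+e(Y)$.

An independent set of size $j$, together with its leaves, gives $h+l=n-j$. Conversely, if $|Y|-e(Y)=j$, the induced graph has at least $j$ components. Each contains a vertex of $G$, and choosing one from each gives an independent set. ∎

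Thus, under the satisfiability hypothesis, the quadratic number of columns and the linear number of zeros per row in [1, Theorem 2] cannot be reduced by any power in a reduction from 3-SAT. The result of [1, Theorem 3] needs no padding at all.

## REFERENCES

1. S. O. Kuznetsov, "Interpretation on graphs and complexity characteristics of a search for specific patterns," Nauchno-Tekhnicheskaya Informatsiya, Ser. 2, vol. 23, no. 1, pp. 23-27, 1989.
2. S. O. Kuznetsov, "On computing the size of a lattice and related decision problems," Order, vol. 18, pp. 313-321, 2001.
3. R. E. Stearns and H. B. Hunt III, "Power indices and easier hard problems," Math. Systems Theory, vol. 23, pp. 209-225, 1990.
4. S. Chen, T. Jiang, and Y. Zhu, "Subexponential-time exact-one hitting set," arXiv:2611.00994, 2026.
5. F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," ACM Trans. Algorithms, vol. 16, no. 1, 2020.
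6. A. Polak, L. Rohwedder, and K. Węgrzycki, "Knapsack and Subset Sum with small items," Proc. ICALP, 2021; arXiv:2105.04035.
7. P. Erdős and H. Heilbronn, "On the addition of residue classes mod p," Acta Arith., vol. 9, pp. 149-159, 1964.
8. J. E. Olson, "An addition theorem modulo p," J. Combin. Theory, vol. 5, pp. 45-52, 1968.
9. Z. Galil and O. Margalit, "An almost linear-time algorithm for the dense subset-sum problem," SIAM J. Comput., vol. 20, no. 6, pp. 1157-1189, 1991.
10. L. Chen, J. Lian, Y. Mao, and G. Zhang, "Faster algorithms for bounded knapsack and bounded subset sum via fine-grained proximity results," Proc. SODA, 2024; arXiv:2307.12582.
11. M. Kwan and B. Sudakov, "Ramsey graphs induce subgraphs of quadratically many sizes," Int. Math. Res. Not., no. 6, pp. 1621-1638, 2020.
12. L. Lovász, "On the ratio of optimal integral and fractional covers," Discrete Math., vol. 13, pp. 383-390, 1975.
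13. D. Lokshtanov, D. Marx, and S. Saurabh, "Slightly superexponential parameterized problems," SIAM J. Comput., vol. 47, no. 3, pp. 675-702, 2018.
14. R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]," Theoretical Comp. Sci., vol. 141, pp. 109-131, 1995.
15. M. R. Garey and D. S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.
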